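# Diagonally rotated GSOR iterative method for complex symmetric H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a complex symmetric system $(W+iT)u=b$ with $W$ positive definite and $T$ positive semidefinite, a scalar rotation brings the convergence factor of the generalized SOR (GSOR) method below $3-2\sqrt2\approx0.172$. For indefinite $T$, scalar rotations give no uniform bound. We ask what is gained when every unknown is rotated by its own angle, and show that the optimal convergence factor is a convex function of the angles. We then prove that every complex symmetric H-matrix can be rotated so that its real and imaginary parts are both positive definite. Hence the factor $3-2\sqrt2$ is attainable on this class with no definiteness assumption. The constant is sharp, and no weaker condition on the moduli of the entries suffices. For a matrix with relative diagonal dominance $\delta$, angles giving the factor $\tan^2(\pi/8+\varepsilon/2)$ are computed by $O(\varepsilon^{-1}\log(4/\delta))$ real positive definite solves. A weaker uniform bound is proved for finite element stiffness matrices with an arbitrary imaginary diagonal.

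## 1 Introduction

We are concerned with the linear system
$$Au=b,\qquad A=W+iT\in\mathbb C^{n\times n},\tag{1}$$
where $W$ and $T$ are real and symmetric. Many methods reduce (1) to a sequence of real positive definite systems. Examples are the C-to-R method of Axelsson and Kucherov [2] and the MHSS and PMHSS methods of Bai et al. [3, 4]. Their basic convergence theory assumes that $W$ and $T$ are positive semidefinite. This excludes, for instance, discretizations of $-\Delta+iV$ when the potential $V$ changes sign.

Salkuyeh et al. [11] proposed the following method, which allows an indefinite $T$. Write $u=x+iy$ and $b=p+iq$.

**The GSOR iteration method.** *Choose $x^{(0)},y^{(0)}\in\mathbb R^n$ and $\alpha>0$. For $k=0,1,\dots$ solve*
$$\begin{cases}Wx^{(k+1)}=(1-\alpha)Wx^{(k)}+\alpha Ty^{(k)}+\alpha p,\\ Wy^{(k+1)}=(1-\alpha)Wy^{(k)}-\alpha Tx^{(k+1)}+\alpha q.\end{cases}$$

The convergence factor is the spectral radius of the iteration matrix. For positive definite $W$, Theorem 2 of [11] gives its minimum over $\alpha$ as
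$$1-\frac{2}{1+\sqrt{1+\rho(W^{-1}T)^2}}=\tan^2\frac\theta2,\qquad \theta=\arctan\rho(W^{-1}T).\tag{2}$$
They also remarked that (1) may first be multiplied by a complex number. Hezari et al. [9] optimized this number and obtained a factor below $3-2\sqrt2$ when $T$ is positive semidefinite.

If the spectrum of $W^{-1}T$ is symmetric about zero, no such multiplication helps, and (2) can be arbitrarily close to one. Block preconditioners for systems with an indefinite part have been studied by Benzi and Bertaccini [5] and recently by Makhdomi and Salkuyeh [10]. The spectral bounds in [10] depend on extreme eigenvalues and singular values of the two parts.

In this paper we replace the complex number by a nonsingular diagonal matrix $D$ and apply GSOR to
$$(DAD)\,\tilde u=Db,\qquad u=D\tilde u.\tag{3}$$
This preserves both symmetry and sparsity. How small can the convergence factor then be made?

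We show that the choice of $D$ is a convex problem (Theorem 1). For H-matrices, the factor $3-2\sqrt2$ can always be reached, whatever the arguments of the entries (Theorem 2). This is best possible (Theorem 3). A nearly as good $D$ costs a number of real solves that is logarithmic in the dominance margin (Theorem 4). Theorem 5 treats a class of matrices that need not be H-matrices.

Multipliers that restore coercivity are familiar for differential operators; see Almog and Helffer [1] and Bonnet-Ben Dhia et al. [7]. There they act on the test function alone, which does not preserve the symmetry that GSOR needs. The proof of Theorem 1 follows that of the three-lines theorem. The analysis of Newton's method in the maximum norm uses a stability property of the Jacobian that Cohen et al. [8] used for matrix scaling.

Section 2 contains the method and all the theorems. Examples are given in Section 3 and conclusions in Section 4.

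## 2 The new method

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{jj}|$ and off-diagonal entries $-|a_{jk}|$. We call $A$ an *H-matrix* if $\langle A\rangle v>0$ for some positive vector $v$. For symmetric $A$ this holds if and only if $\langle A\rangle$ is positive definite, and then $\langle A\rangle^{-1}$ is entrywise nonnegative [6, Chapter 6].

If some $a_{jj}$ vanishes, then $\operatorname{Re}(DAD)$ is never positive definite. Otherwise a first diagonal unitary congruence makes the diagonal positive. So we assume
$$a_{jj}=d_j>0,\qquad a_{jk}=|a_{jk}|e^{i\beta_{jk}},\quad \beta_{jk}=\beta_{kj}\quad(j\ne k).$$
For $\phi\in\mathbb R^n$, put $D_\phi=\operatorname{diag}(e^{i\phi_j})$ and
$$A_\phi=D_\phi AD_\phi=W_\phi+iT_\phi,\qquad \omega_{jk}=\beta_{jk}+\phi_j+\phi_k .$$
The entries of $A_\phi$ are $d_je^{2i\phi_j}$ and $|a_{jk}|e^{i\omega_{jk}}$. Let
$$\Omega=\{\phi\in(-\pi/4,\pi/4)^n:\ W_\phi\text{ is positive definite}\},$$
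and for $\phi\in\Omega$ let
$$\theta(\phi)=\arctan\rho(W_\phi^{-1}T_\phi)=\max_{0\ne x\in\mathbb R^n}|\arg x^TA_\phi x|.$$

If $\operatorname{Re}(DAD)$ is positive definite, its diagonal shows that $D=RD_\phi$ with $R$ real diagonal and $\phi\in\Omega$. The factor $R$ affects neither definiteness nor (2). It therefore suffices to study $\theta$ on $\Omega$.

**Lemma 1.** *Let $0<\vartheta<\pi/2$ and $\eta=\pi/2-\vartheta$. Suppose that both matrices $\operatorname{Re}(e^{\pm i\eta}A_\phi)$ are positive definite. Then $W_\phi$ is positive definite, and GSOR for $A_\phi$ with $\alpha=1-\tan^2(\vartheta/2)$ has convergence factor $\tan^2(\vartheta/2)$.*

*Proof.* The two matrices are $\sin\vartheta\,W_\phi\mp\cos\vartheta\,T_\phi$. Hence $W_\phi$ is positive definite, and every eigenvalue $\mu$ of $W_\phi^{-1}T_\phi$ is real with $|\mu|<\tan\vartheta$. As in [11], the eigenvalues of the iteration matrix are the roots of
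$$z^2+\big(\alpha^2\mu^2-2(1-\alpha)\big)z+(1-\alpha)^2=0.$$
Since $\alpha^2\mu^2<\alpha^2\tan^2\vartheta=4(1-\alpha)$, the discriminant is nonpositive. Both roots have modulus $1-\alpha$. $\square$

**Theorem 1.** *Let $A$ be complex symmetric with positive diagonal. Then $\Omega$ is convex, possibly empty. The function $\theta$ and the optimal GSOR factor $\tan^2(\theta/2)$ are convex on $\Omega$.*

*Proof.* We use the Phragmén–Lindelöf principle on the strip $\{s+it:0\le t\le1\}$ in the following form. Let $U$ be continuous on the strip, harmonic inside, nonnegative on the boundary, and $O(e^{a|s|})$ with $0\le a<\pi$. Then $U\ge0$. To see this, add $\epsilon\cosh(\kappa s)\cos(\kappa(t-\frac12))$ with $a<\kappa<\pi$, apply the minimum principle on long rectangles, and let $\epsilon\to0$.

Let $\phi,\psi\in\Omega$, $\Xi=\operatorname{diag}(\psi-\phi)$ and $0\ne x\in\mathbb R^n$. The entire function $G(z)=x^Te^{z\Xi}A_\phi e^{z\Xi}x$ satisfies
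$$G(s+it)=(e^{s\Xi}x)^TA_{(1-t)\phi+t\psi}\,(e^{s\Xi}x).$$
The vector $e^{s\Xi}x$ is real and nonzero, so $\operatorname{Re}G>0$ on both boundary lines. Moreover, $G=O(e^{a|s|})$ with $a=2\|\psi-\phi\|_\infty<\pi$. Hence $\operatorname{Re}G\ge0$ in the strip, and the strong minimum principle makes the inequality strict. Taking $s=0$ shows that $\Omega$ is convex.

The functions $(1-t)\theta(\phi)+t\theta(\psi)\pm\arg G(s+it)$ are now bounded, harmonic, and nonnegative on the boundary. They are therefore nonnegative. Taking $s=0$ and maximizing over $x$ shows that $\theta$ is convex. Finally, $\tan^2(\cdot/2)$ is convex and increasing on $[0,\pi/2)$. $\square$

In particular, every locally optimal rotation is globally optimal.

We now turn to H-matrices. If $v>0$ and $\langle A\rangle v>0$, then $\operatorname{diag}(v)A\operatorname{diag}(v)$ is strictly diagonally dominant. Hence we may assume that, for some $0<\delta\le1$,
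$$\sum_{k\ne j}|a_{jk}|\le(1-\delta)d_j,\qquad j=1,\dots,n.\tag{4}$$
The idea is to fold the arguments of the off-diagonal entries into $[-\pi/4,\pi/4]$, and to make the argument of each diagonal entry a weighted mean of the folded arguments in its row.

**Lemma 2.** *Assume (4) and let $0<\eta\le\pi/4$. Suppose that $\phi\in\mathbb R^n$ and numbers $\chi_{jk}\in[-\pi/4,\pi/4]$ satisfy, for all $j$, all $k\ne j$ and both signs,*
$$|\cos(\omega_{jk}\pm\eta)|\le\cos(\chi_{jk}\pm\eta)+\frac\delta4,\qquad \Big|2d_j\phi_j-\sum_{k\ne j}|a_{jk}|\chi_{jk}\Big|\le\frac{\delta d_j}4 .$$
*Then both matrices $\operatorname{Re}(e^{\pm i\eta}A_\phi)$ are strictly diagonally dominant with positive diagonal, and hence positive definite.*

*Proof.* The number $\bar\chi_j=d_j^{-1}\sum_{k\ne j}|a_{jk}|\chi_{jk}$ is a convex combination of the $\chi_{jk}$ and $0$, in which $0$ has weight at least $\delta$. The function $\cos(\cdot\pm\eta)$ is 1-Lipschitz, and it is concave on $[-\pi/4,\pi/4]$. By Jensen's inequality,
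$$\begin{aligned}d_j\cos(2\phi_j\pm\eta)&\ge d_j\cos(\bar\chi_j\pm\eta)-\delta d_j/4\\&\ge\sum_{k\ne j}|a_{jk}|\cos(\chi_{jk}\pm\eta)+\delta d_j\cos\eta-\delta d_j/4\\&\ge\sum_{k\ne j}|a_{jk}|\,|\cos(\omega_{jk}\pm\eta)|+\Big(\frac1{\sqrt2}-\frac12\Big)\delta d_j .\qquad\square\end{aligned}$$

The folding is done by the triangle wave
$$f(\omega)=\tfrac12\arcsin(\sin2\omega).$$
It is odd, $\pi$-periodic and 1-Lipschitz, and $f(t)=f(\pi/2-t)=t$ for $|t|\le\pi/4$.

**Theorem 2.** *Let $A$ be a complex symmetric H-matrix. There is a diagonal unitary matrix $D$ such that $DAD=\widetilde W+i\widetilde T$ with $\widetilde W+\widetilde T$ and $\widetilde W-\widetilde T$ positive definite. The GSOR method for (3) with $\alpha=2\sqrt2-2$ has convergence factor $3-2\sqrt2$.*

*Proof.* We may assume (4), since the real scaling can be undone afterwards. Consider the equations
$$\phi_j=\frac1{2d_j}\sum_{k\ne j}|a_{jk}|\,f(\beta_{jk}+\phi_j+\phi_k),\qquad j=1,\dots,n.\tag{5}$$
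The right-hand side is a contraction in the maximum norm with constant $1-\delta$, so (5) has a unique solution $\phi$.

Since $\cos^2(\omega\pm\pi/4)=(1\mp\sin2\omega)/2$ and $\sin2f(\omega)=\sin2\omega$, we have
$$|\cos(\omega\pm\pi/4)|=\cos(f(\omega)\pm\pi/4).$$
Thus Lemma 2 applies with $\eta=\pi/4$ and $\chi_{jk}=f(\omega_{jk})$. It shows that $W_\phi\mp T_\phi$ are positive definite. Lemma 1 with $\vartheta=\pi/4$ gives the factor $\tan^2(\pi/8)=3-2\sqrt2$. $\square$

**Corollary 1.** *Every complex symmetric H-matrix is congruent, by a diagonal unitary matrix, to a matrix whose real and imaginary parts are both positive definite.*

*Proof.* Replace $D$ by $e^{i\pi/8}D$. The two parts become $(\widetilde W\mp\widetilde T)/\sqrt2$. $\square$

The convergence results of [2, 3, 4, 9] therefore apply, after rotation, to all complex symmetric H-matrices.

**Corollary 2.** *Theorem 2 holds whenever $W$ is positive definite with nonpositive off-diagonal entries and $T$ is any real diagonal matrix.*

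*Proof.* The matrix $\langle A\rangle-W$ is diagonal and nonnegative, so $\langle A\rangle$ is positive definite. $\square$

The next theorem shows that Theorem 2 is sharp in two respects.

**Theorem 3.** *(i) For every $r<3-2\sqrt2$ there is a complex symmetric $2\times2$ H-matrix $A$ such that the optimal GSOR factor of $DAD$ exceeds $r$ for every diagonal $D$ with $\operatorname{Re}(DAD)$ positive definite.*

*(ii) If a complex symmetric matrix $A$ is not an H-matrix, there is a symmetric matrix $B$ with $|b_{jk}|=|a_{jk}|$ for all $j,k$ such that $\operatorname{Re}(DBD)$ is positive definite for no diagonal $D$.*

*Proof.* (i) For $s>0$ take the H-matrix
$$A(s)=\begin{pmatrix}1+s^2+is&-s^2\\-s^2&1+s^2+is\end{pmatrix}.\tag{6}$$
A scalar factor makes its diagonal positive, and it is invariant under exchange of the two indices. By Theorem 1, replacing $\phi_1$ and $\phi_2$ by their mean does not increase $\theta$. So only scalar rotations need be considered.

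The vectors $(1,1)^T$ and $(1,-1)^T$ give the values $2(1+is)$ and $2(1+2s^2+is)$ of $x^TA(s)x$. Hence, for all $\phi\in\Omega$,
$$2\theta(\phi)\ge\arctan s-\arctan\frac{s}{1+2s^2}.$$
The right-hand side tends to $\pi/2$ as $s\to\infty$, and (2) gives the claim.

(ii) Take $B=\langle A\rangle$. We may assume that its diagonal is positive. Since $B$ is real, its set $\Omega$ is symmetric about the origin. If $\Omega$ were nonempty, Theorem 1 would give $0\in\Omega$. Then $\langle A\rangle$ would be positive definite, a contradiction. $\square$

The contraction constant in (5) is close to one on fine meshes, so we need a faster way to find the angles. We smooth $f$ and follow the solution by Newton's method as the smoothing is reduced. Put $c=\pi/4$ and, for $\lambda\ge1$,
$$g_\lambda(t)=\frac{\sinh\lambda t}{\lambda\cosh\lambda c}\quad(|t|\le c),\qquad f_\lambda=f-g_\lambda\circ f,\qquad h_\lambda=1-\max\{f_\lambda',0\}.$$

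**Lemma 3.** *The function $f_\lambda$ is twice continuously differentiable and has the following properties.*

*(a) $|f_\lambda|\le c$, $\ 0<h_\lambda\le1$ and $|f_\lambda''|\le\lambda h_\lambda$.*

*(b) $h_\lambda(\omega')\le e^{\lambda|\omega'-\omega|}h_\lambda(\omega)$.*

*(c) If $\lambda'\ge\lambda$ and $E=e^{c(\lambda'-\lambda)}$, then $h_\lambda\le Eh_{\lambda'}$ and $|f_{\lambda'}-f_\lambda|\le(E-1)h_{\lambda'}/\lambda'$.*

*(d) If $0<\varepsilon<\pi/4$, $\eta=c-\varepsilon$ and $\lambda\ge2\varepsilon^{-1}\ln(4/\delta)$, then for all $\omega$*
$$|\cos(\omega\pm\eta)|\le\cos(f_\lambda(\omega)\pm\eta)+\delta/4.$$

*Proof.* Where $f'=\pm1$ we have
$$f_\lambda'=\pm\Big(1-\frac{\cosh\lambda f}{\cosh\lambda c}\Big),\qquad f_\lambda''=-\lambda^2g_\lambda\circ f.$$
Both expressions are continuous across the corners of $f$, where $|f|=c$. Thus $h_\lambda=\cosh\lambda f/\cosh\lambda c$ where $f$ increases, and $h_\lambda=1$ where $f$ decreases. In particular,
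$$|g_\lambda\circ f|\le h_\lambda/\lambda.\tag{7}$$
Also $g_\lambda(t)$ lies between $0$ and $t$. This proves (a). The function $\ln h_\lambda$ is continuous, and its piecewise derivative is bounded in modulus by $\lambda$. This proves (b).

For $0<t\le c$,
$$\partial_\lambda\ln\frac{\cosh\lambda t}{\cosh\lambda c}=t\tanh\lambda t-c\tanh\lambda c,\qquad \partial_\lambda\ln g_\lambda(t)=\Big(t\coth\lambda t-\frac1\lambda\Big)-c\tanh\lambda c.$$
Each right-hand side is a difference of two numbers in $[0,c]$. Hence $h_\lambda/h_{\lambda'}$ and $g_\lambda/g_{\lambda'}$ lie in $[1/E,E]$. Together with (7), this proves (c).

For (d), oddness and periodicity allow us to take the minus sign and $\omega=t$ or $\omega=\pi/2-t$, with $|t|\le c$. The value of $f_\lambda$ is the same in both cases, and
$$\cos^2(t-\eta)-\cos^2(\pi/2-t-\eta)=\cos2t\,\cos2\eta\ge0.$$
So it suffices to treat $\omega=t$. Then $\cos(t-\eta)\ge0$ and $f_\lambda(t)=t-g$, where $g=g_\lambda(t)$. There are three cases.

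- If $t\le0$, then $t\le t-g\le0$, so $|t-g-\eta|\le|t-\eta|$.
- If $t\ge c-\varepsilon/2$, then $0\le g\le1/\lambda\le\varepsilon\le2(t-\eta)$, so again $|t-g-\eta|\le|t-\eta|$.
- Otherwise $0\le g\le e^{-\lambda(c-t)}\le e^{-\lambda\varepsilon/2}\le\delta/4$.

In each case (d) follows. $\square$

Define
$$F_j(\phi,\lambda)=2d_j\phi_j-\sum_{k\ne j}|a_{jk}|f_\lambda(\omega_{jk}).$$
The Jacobian $J$ of $F$ with respect to $\phi$ has entries
$$J_{jj}=2d_j-\sum_{k\ne j}|a_{jk}|f_\lambda'(\omega_{jk}),\qquad J_{jk}=-|a_{jk}|f_\lambda'(\omega_{jk}).$$
It is real and symmetric, and its sparsity pattern is contained in that of $A$.

**The diagonally rotated GSOR method.** *Let $A$ satisfy (4) and choose $0<\varepsilon<\pi/4$. Put*
$$L=\ln(4/\delta),\qquad\Lambda=2L/\varepsilon,\qquad M=\lfloor(10/\varepsilon+1)L\rfloor,\qquad\phi^{(0)}=0.$$

1. *For $\ell=0,\dots,M-1$, put $\lambda_\ell=\min\{1+\ell/5,\Lambda\}$, solve*
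$$J(\phi^{(\ell)},\lambda_\ell)\,z=-F(\phi^{(\ell)},\lambda_\ell),\tag{8}$$
*and set $\phi^{(\ell+1)}=\phi^{(\ell)}+z$.*
2. *Apply GSOR to (3) with $D=D_{\phi^{(M)}}$ and $\alpha=1-\tan^2(\pi/8+\varepsilon/2)$.*

**Theorem 4.** *Let $A$ be complex symmetric with positive diagonal and satisfy (4). Then the $M$ matrices in (8) and the matrix $\operatorname{Re}(DAD)$ are strictly diagonally dominant and positive definite. The iteration in step 2 has convergence factor $\tan^2(\pi/8+\varepsilon/2)$. This remains true if each system (8) is solved with a residual $r$ satisfying $|r_j|\le\delta^2d_j/(100\Lambda)$ for all $j$.*

*Proof.* We have $J_{jj}-\sum_{k\ne j}|J_{jk}|=2s_j$, where
$$s_j(\phi,\lambda)=d_j-\sum_{k\ne j}|a_{jk}|+\sum_{k\ne j}|a_{jk}|h_\lambda(\omega_{jk})\in[\delta d_j,d_j].$$
This proves the assertion about $J$. We measure progress by
$$\nu(\phi,\lambda)=\lambda\max_j\frac{|F_j(\phi,\lambda)|}{s_j(\phi,\lambda)}.$$
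Put $\sigma=\delta/100$. The permitted residuals satisfy $\lambda|r_j|\le\sigma s_j$ at every $\phi$ and every $\lambda\le\Lambda$.

*One Newton step.* Let $\tau=\nu(\phi,\lambda)+\sigma$. At an index $j$ where $|z_j|$ is largest,
$$2s_j\|z\|_\infty\le|(Jz)_j|\le s_j\tau/\lambda.$$
Hence each $\omega_{jk}$ moves by at most $\tau/\lambda$. By Lemma 3(a) and (b), along this move $|f_\lambda''|$ is at most $\lambda e^\tau$ times the value of $h_\lambda$ at the new point. Taylor's formula gives
$$|F_j(\phi+z,\lambda)|\le|r_j|+\frac{\tau^2e^\tau}{2\lambda}\,s_j(\phi+z,\lambda).$$
Therefore
$$\nu(\phi+z,\lambda)\le\sigma+\tfrac12\tau^2e^\tau.\tag{9}$$
In particular, $\nu\le0.49$ before the step implies $\nu\le0.22$ after it.

*One change of $\lambda$.* Let $1\le\lambda\le\lambda'\le\lambda+1/5$. In Lemma 3(c) we then have $E\le e^{\pi/20}<1.171$, and
$$s_j(\phi,\lambda)\le Es_j(\phi,\lambda'),\qquad |F_j(\phi,\lambda')-F_j(\phi,\lambda)|\le(E-1)s_j(\phi,\lambda')/\lambda'.$$
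Hence
$$\nu(\phi,\lambda')\le1.2\,E\,\nu(\phi,\lambda)+E-1.$$
So $\nu\le0.22$ before the change implies $\nu\le0.49$ after it.

*The start.* We have $|f_1|\le c-\tanh c\le c^3/3$ and $h_1\ge1/\cosh c$. Thus $\nu(0,1)\le\frac13c^3\cosh c<0.49$. By induction, $\nu\le0.22$ after every Newton step.

*The end.* For $N=\lceil5(\Lambda-1)\rceil$ we have $\lambda_N=\Lambda$. Since $M\ge N+1+\lceil L\rceil$, at least $\lceil L\rceil$ steps follow step $N$, all with $\lambda=\Lambda$. Before each of them $\tau\le1/4$, so by (9) the new value of $\tau$ is at most $2\sigma+\tau/4$. At the end,
$$\nu\le4^{-L-1}+\frac83\sigma\le\frac\delta{16}+\frac{8\delta}{300}<\frac\delta4.$$
Therefore $|F_j(\phi^{(M)},\Lambda)|\le\delta d_j/4$.

By Lemma 3(a) and (d), the hypotheses of Lemma 2 hold with $\chi_{jk}=f_\Lambda(\omega_{jk})$ and $\eta=\pi/4-\varepsilon$. The matrix $\operatorname{Re}(DAD)$ is a positive multiple of the sum of the two matrices in that lemma, so it is strictly diagonally dominant. Lemma 1 with $\vartheta=\pi/4+\varepsilon$ completes the proof. $\square$

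For example, $\varepsilon=\pi/12$ gives $\alpha=2/3$ and convergence factor $1/3$. No eigenvalue of $W^{-1}T$ has to be estimated, and the angles do not depend on $b$.

A general H-matrix needs one more real solve. Scale $A$ to have unit diagonal and solve $\langle A\rangle v=\mathbf 1$. Then $v>0$, and $\operatorname{diag}(v)A\operatorname{diag}(v)$ satisfies (4) with
$$\delta=1/\|v\|_\infty\ge\lambda_{\min}(\langle A\rangle)/\sqrt n.$$

Finite element stiffness matrices are often not H-matrices. By Theorem 3(ii), a result covering them must use more than the moduli of the entries. For $W=(w_{jk})$ with row sums $r_j$, put
$$\mathcal E(x)=\sum_j|r_j|x_j^2+\sum_{j<k}|w_{jk}|(x_j-x_k)^2 .$$

**Theorem 5.** *Let $W$ be positive definite with $\mathcal E(x)\le C\,x^TWx$ for all real $x$. Let $T=\operatorname{diag}(v)+T_0$, where $v\in\mathbb R^n$ is arbitrary and $T_0$ is real symmetric with $\rho(W^{-1}T_0)\le1/4$. Let $\xi$ minimize $\frac12\xi^TW\xi+v^T\xi$ subject to $\|\xi\|_\infty\le\gamma:=1/(2\sqrt C)$, and put $D=I+i\operatorname{diag}(\xi)$. Then $DAD=\widetilde W+i\widetilde T$ has $\widetilde W$ positive definite and*
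$$\rho(\widetilde W^{-1}\widetilde T)\le4\sqrt C+2.$$

*Proof.* For real vectors $a,a'$,
$$a^TWa'=\sum_jr_ja_ja_j'-\sum_{j<k}w_{jk}(a_j-a_k)(a_j'-a_k').\tag{10}$$
In particular $C\ge1$, so $\gamma\le1/2$. Put $z=W\xi$ and $t=z+v$. The optimality conditions for $\xi$ give $-\xi_jt_j=\gamma|t_j|$.

Fix a real $x\ne0$ and write $Dx=x+iy$, so that $y_j=\xi_jx_j$. For a pair $j<k$ let $\Delta x=x_j-x_k$ and $\Delta y=y_j-y_k$. Expansion gives the following identities, of which the first is the usual ground state identity:
$$\begin{aligned}(\xi_j-\xi_k)(x_jy_j-x_ky_k)&=(\Delta y)^2-\xi_j\xi_k(\Delta x)^2,\\(\xi_j-\xi_k)(x_j^2-x_k^2)&=2\Delta x\,\Delta y-(\xi_j+\xi_k)(\Delta x)^2,\\(\xi_j-\xi_k)(y_j^2-y_k^2)&=(\xi_j+\xi_k)(\Delta y)^2-2\xi_j\xi_k\Delta x\,\Delta y.\end{aligned}$$
Inserting them in (10) with $a=\xi$, we obtain
$$\Big|\sum z_jx_jy_j-y^TWy\Big|\le\gamma^2\mathcal E(x),\qquad\Big|\sum z_jx_j^2-2x^TWy\Big|\le2\gamma\,\mathcal E(x),$$
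$$\Big|\sum z_jy_j^2\Big|\le2\gamma\,\mathcal E(y)+\gamma^2\big(\mathcal E(x)+\mathcal E(y)\big).$$

Let $P=x^TWx+y^TWy$, $Q=\sum|t_j|x_j^2$ and $Z=(Dx)^T(W+i\operatorname{diag}(v))(Dx)$. Using $v=t-z$, we find
$$\operatorname{Re}Z=x^TWx-y^TWy+2\sum z_jx_jy_j+2\gamma Q\ge\frac P2+\frac Q{\sqrt C},$$
$$|\operatorname{Im}Z|=\Big|2x^TWy+\sum(t_j-z_j)(x_j^2-y_j^2)\Big|\le\Big(\sqrt C+\frac14\Big)P+Q.$$
Finally, $|(Dx)^TT_0(Dx)|\le P/4$. Hence
$$x^T\widetilde Wx\ge\frac P4+\frac Q{\sqrt C}>0,\qquad|x^T\widetilde Tx|\le\Big(\sqrt C+\frac12\Big)P+Q,$$
and the bound follows. $\square$

## 3 Examples

The following examples are worked analytically.

**Example 1.** Let $K$ be the five-point Dirichlet matrix of $-\Delta$ on the unit square, with mesh size $h\le1/3$. Let $x_j$ be the first coordinate of node $j$, and take
$$A=K+i\sigma\operatorname{diag}(x_j-\tfrac12),\qquad\sigma>0.$$
This is a discrete Bloch–Torrey operator. Reflection in the line $x=1/2$ fixes $W$ and changes the sign of $T$. So the best scalar rotation is the trivial one, and its GSOR factor tends to $1$ as $\sigma\to\infty$. By Corollary 2, a diagonal rotation gives the factor $3-2\sqrt2$ for all $\sigma$ and $h$.

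The vector $v_j=x_j(1-x_j)$ satisfies $(Kv)_j\ge2$ and $k_{jj}v_j\le h^{-2}$. After scaling by $v$ and normalizing the diagonal, (4) holds with $\delta=2h^2$. Theorem 4 then needs at most $(10/\varepsilon+1)\ln(2/h^2)$ real solves. The same count holds with any real diagonal matrix in place of $T$.

**Example 2.** It is not enough to make the diagonal positive and then rotate by a scalar. Let $A$ be the direct sum of the matrix (6) and its complex conjugate. After the diagonal is made positive, $\arg x^TAx$ takes both values
$$\pm\Big(\arctan s-\arctan\frac s{1+s^2}\Big).$$
These tend to $\pm\pi/2$ as $s\to\infty$. The best factor after a further scalar rotation thus tends to $1$, while Theorem 2 gives $3-2\sqrt2$.

**Example 3.** Let $W$ be the Dirichlet stiffness matrix of $-\nabla\cdot(a\nabla)$ for Lagrange elements of fixed degree on a shape-regular simplicial mesh, with $a>0$ constant on each element. Each element matrix $K^e$ is positive semidefinite, and its kernel consists of the constants. The ratio of its extreme nonzero eigenvalues is bounded in terms of the dimension, the degree and the shape regularity. Hence
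$$\sum_{j<k}|k^e_{jk}|(x_j-x_k)^2\le C\,x^TK^ex,$$
with $C$ depending only on these three quantities. Summing over the elements, with $x=0$ at boundary nodes, gives $\mathcal E(x)\le C\,x^TWx$.

For any real diagonal $T$, Theorem 5 and (2) now bound the optimal GSOR factor away from $1$. The bound is independent of the mesh size, of $a$ and of $T$.

## 4 Conclusion

Rotating each unknown separately extends the GSOR bound $3-2\sqrt2$ from semidefinite pairs to all complex symmetric H-matrices. The constant is sharp, and no weaker condition on the moduli of the entries gives it. The best rotation solves a convex problem. Under (4), a rotation with factor $\tan^2(\pi/8+\varepsilon/2)$ is found by $O(\varepsilon^{-1}\log(4/\delta))$ real solves.

These solves involve different matrices, so the method is best suited to problems with many right-hand sides. We have not optimized the constants in Theorem 4 or measured running times. For Theorem 5, the rotation comes from a box-constrained convex quadratic program whose cost we have not bounded.
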